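# The optimized Laplacian eigenvalue of almost all graphs

Claude

*Autonomous unpublished manuscript*

We study the Delorme–Poljak eigenvalue bound $\varphi(G)$ on the maximum cut for the uniformly random graph on $n$ vertices, that is, for edge probability $\frac12$. Put $c_0=(15\pi/4)^{2/5}$ and let $m$ be the number of edges.

With probability tending to one, the largest eigenvalue of the optimally corrected Laplacian has multiplicity $(5/(2c_0)+o(1))n^{2/5}$, and every optimal solution of the semidefinite relaxation has asymptotically this rank. Moreover $\varphi(G)=\frac12m+\frac14n^{3/2}-(\frac{5}{56}c_0+o(1))n^{11/10}$. The exponent $\frac25$ was predicted by physicists for Gaussian weights. Our main tool is a comparison between signs and Gaussian weights which applies simultaneously to all frames of approximate extreme eigenvectors.

*Key words:* Max-cut, eigenvalue multiplicity, semidefinite relaxation, random graphs.

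## 1. Introduction

Let $G$ be a graph with $n$ vertices, $m$ edges and Laplacian $L$. Delorme and Poljak [7] bounded its maximum cut by

$$\varphi(G)=\min_{\sum u_i=0}\tfrac14 n\,\lambda_{\max}(L+\operatorname{diag}(u)).$$

They proved that the minimizer $u$, the *optimum correcting vector*, is unique. It is characterized by the existence of an *optimality certificate*: eigenvectors $x(1),\dots,x(r)$ for the largest eigenvalue with $\sum_l x(l)_i^2=1$ for all $i$. We call $X=\sum_l x(l)x(l)^{\mathrm T}$ a *certificate matrix*. These matrices are the optimal solutions of the semidefinite relaxation of Goemans and Williamson [9].

It is shown in [7] that the largest eigenvalue is multiple unless the bound is exact. Random graphs are treated there with the correcting vector that equalizes the degrees. This leaves open what the true optimum of a typical graph looks like, and how large its eigenspace and certificates are.

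We answer these questions for the random graph with edge probability $\frac12$. Put

$$c_0=(15\pi/4)^{2/5}=2.682\ldots,\qquad \mu=c_0n^{-2/5}.$$

The following holds with probability tending to one. The multiplicity of $\lambda_{\max}(L+\operatorname{diag}(u))$ and the rank of every certificate matrix are

$$\Bigl(\frac{5}{2c_0}+o(1)\Bigr)n^{2/5}=(0.932\ldots+o(1))\,n^{2/5}. \tag{1}$$

The bound and the correcting vector satisfy

$$\varphi(G)=\frac m2+\frac{n^{3/2}}4-\Bigl(\frac{5c_0}{56}+o(1)\Bigr)n^{11/10}, \tag{2}$$

$$\frac1n\sum_i\Bigl(u_i+\deg i-\frac{2m}n\Bigr)^2=\Bigl(\frac{c_0}{14}+o(1)\Bigr)n^{3/5}. \tag{3}$$

Finally, let $A$ be the adjacency matrix, $J$ the all-one matrix and $B=J-I-2A$. Every certificate matrix satisfies

$$\bigl\|X/n-\bigl(B/\sqrt n-(2-\mu)I\bigr)_+\bigr\|_F=o(\|X/n\|_F), \tag{4}$$

where $M_+$ is the positive part of a symmetric matrix $M$.

The difficulty is that the optimum depends on the whole graph, and that a multiplicity changes under arbitrarily small perturbations. We therefore need estimates that hold for all candidate eigenspaces at once. Section 3 gives a comparison theorem which produces them. Sections 4 and 5 apply it to the edge of the spectrum and to the rest. Section 6 gives rough bounds on the optimum, and Section 7 proves (1)–(4).

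For every graph, some certificate matrix has rank below $\sqrt{2n}$, by Barvinok [4] and Pataki [16]. For Gaussian weights, the exponent $\frac25$ goes back to Hastings [11] and to Aspelmeier and Moore [2], and was tested numerically in [2, 13]. The argument of [2] balances a loss of order $1/r$ from the constraints against a loss of order $(r/n)^{2/3}$ from the spectrum. The same balance underlies Section 7. The term $\frac14n^{3/2}$ in (2) reflects the spectral edge, as in Montanari and Sen [14].

The closest rigorous works are [5] and [17]. Bhardwaj and Narayanan [5] prove that all optimal ranks of a dense random graph grow at least polynomially. The preprint [17] gives an asymptotic formula for the rank of every optimum in a random-matrix model. We claim no novelty for Gaussian weights. To our knowledge, the order of growth in (1) was not known for graphs.

Section 3 combines Lindeberg's replacement method with the sharp sub-Gaussian property of signs, exploited by Guionnet and Husson [10], and with online leverage scores [6]. The idea of showing by a first moment argument that approximate eigenvectors look Gaussian is due to Backhausz and Szegedy [3], for regular graphs. Planting arguments of the kind we use are familiar from [1].

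## 2. Reformulation and notation

A vector $v$ is identified with $\operatorname{diag}(v)$. We write $\langle v\rangle$ for the mean of its entries, $|v|_2=\langle v^2\rangle^{1/2}$, and $|v|_\infty=\max|v_i|$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $(M,N)=\operatorname{tr}M^{\mathrm T}N$. Let $d(R)$ be the vector with entries $nR_{ii}-\operatorname{tr}R$, so that

$$\operatorname{tr}(vR)=\langle v\rangle\operatorname{tr}R+\langle v\,d(R)\rangle .$$

The letters $c,C$ denote positive constants, and w.h.p. means with probability tending to one. We write $\xi\prec\xi'$ if, for each $\varepsilon>0$, w.h.p. $\xi\le n^\varepsilon\xi'$. All estimates are uniform over the objects quantified in a statement.

Let $\mathscr E$ be the set of positive semidefinite matrices with unit diagonal, and let $K=-2A/\sqrt n$. For the optimum $u$, define $S$ and $y$ by

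$$\lambda_{\max}I-L-\operatorname{diag}(u)=\tfrac12\sqrt n\,S,\qquad S=\operatorname{diag}(y)-K\succeq0 .$$

Then

$$\varphi(G)=\tfrac12m+\tfrac18n^{3/2}\langle y\rangle,\qquad u_i+\deg i-\tfrac{2m}{n}=-\tfrac12\sqrt n\,(y_i-\langle y\rangle). \tag{5}$$

The multiplicity we want is $\dim\ker S$. The certificate matrices are the $X\in\mathscr E$ with $SX=0$, and they exist by [7, Corollary 2]. They maximize $(K,X)=n\langle y\rangle-(S,X)$ over $\mathscr E$.

The entries of $B$ above the diagonal are independent uniform signs. Let $W$ be $B/\sqrt n$ plus an independent diagonal with $N(0,2/n)$ entries, and put $H=(2+n^{-1/2})I-W$. Then

$$S=H+w-\theta I+J/\sqrt n,\qquad \langle w\rangle=0, \tag{6}$$

where $\theta$ and $w_i$ differ from $2-\langle y\rangle$ and $y_i-\langle y\rangle$ by $O(n^{-1/2}\log n)=o(\mu)$. For $X\in\mathscr E$ this gives

$$(S,X)=(H,X)-n\theta+(J,X)/\sqrt n. \tag{7}$$

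Let $\sigma$ be the semicircle law on $[-2,2]$ and $\mathfrak s(z)=\int(z-x)^{-1}d\sigma(x)$. We use three consequences of the local semicircle law and of eigenvalue rigidity [8, Theorems 2.1 and 2.2].

(i) W.h.p. $0\preceq H\preceq5I$. The number of eigenvalues of $W$ in any interval differs from $n$ times its $\sigma$-measure by $\prec1$.

(ii) The squared entries of the unit eigenvectors of $W$ are $\prec1/n$.

(iii) For $|z|\le4$ and $\eta=\operatorname{Im}z\ge n^{-1/2}$,

$$\bigl|(z-W)^{-1}_{ii}-\mathfrak s(z)\bigr|\prec\sqrt{|\operatorname{Im}\mathfrak s(z)|/(n\eta)}+1/(n\eta).$$

By (i), for fixed $t>0$,

$$H\text{ has }(\tfrac52t^{3/2}+o(1))/\mu\text{ eigenvalues below }t\mu. \tag{8}$$

Consequently $\hat R=(\mu I-H)_+$ satisfies

$$\operatorname{tr}\hat R=1+o(1),\qquad\|\hat R\|_F^2=(\tfrac47+o(1))\mu,\qquad(H,\hat R)=(\tfrac37+o(1))\mu. \tag{9}$$

Fix a sufficiently small absolute constant $a>0$. The constants implied in exponents $O(a)$ are absolute. Let $\mathscr L_\kappa$ be spanned by the eigenvectors of $H$ with eigenvalue at most $\kappa$, and put $\mathscr L=\mathscr L_{n^{-a}}$.

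For a matrix $Y$ with $n$ rows, write $Y=Y_1+Y_2$, where the columns of $Y_1$ lie in $\mathscr L$ and those of $Y_2$ in $\mathscr L^\perp$. The *energy* of $Y$ is $e(Y)=(Y,HY)$. Thus $e(Y)=e(Y_1)+e(Y_2)$ and $\|Y_2\|_F^2\le n^ae(Y)$.

## 3. Comparison of signs with Gaussian weights

Let $W^\circ$ be defined like $W$, with standard normal variables in place of the signs. Its law is invariant under orthogonal conjugation. Put

$$g(z)=n\int|z-x|^{-2}d\sigma(x),\qquad\Sigma_z=|z-W|^{-2}/g(z),\qquad p(z)=\int\log|z-x|\,d\sigma(x).$$

Fix $q\le\sqrt n$ and points $z_1,\dots,z_q$ as in (iii). Let $Y$ be an $n\times q$ matrix of rank $q$, with columns $Y^l$. Let $\ell_i$ be the diagonal entries of the orthogonal projection onto its column space, and define

$$x_i=\frac1n\sum_l g(z_l)Y_{il}^2,\qquad\omega(Y)=(1+\max_ix_i)\sum_{i,j}(x_i+x_j)(\ell_i+\ell_j).$$

**Lemma 1.** *Let $\psi_Y(W)=\exp\bigl(-\frac12\sum_l(Y^l)^{\mathrm T}\Sigma_{z_l}^{-1}Y^l\bigr)$. Then*

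$$\mathbb E\,\psi_Y(W)\le n^{C\omega(Y)}\,\mathbb E\,\psi_Y(W^\circ).$$

**Proof.** For $\alpha\ge0$ and real $\beta$,

$$e^{-\alpha/2}\cosh\beta\le e^{C\alpha^2}(1+\alpha)^{-1/2}\exp\frac{\beta^2}{2(1+\alpha)}. \tag{10}$$

Indeed, $e^{-\alpha}\le(1+\alpha)^{-1}$, and $\log\cosh\beta-\beta^2/(2+2\alpha)$ is always at most $(1+\alpha)/2$. If $\alpha\le1$, this difference is negative for $|\beta|>4$ and is at most $\alpha\beta^2/2-c\beta^4$ for $|\beta|\le4$. Inequality (10) compares the means of $\exp(\beta t-\alpha t^2/2)$ for a sign $t$ and for a standard normal $t$.

Write $W=n^{-1/2}\sum_{i\le j}t_{ij}E_{ij}$, where $E_{ij}=e_ie_j^{\mathrm T}+e_je_i^{\mathrm T}$ for $i<j$ and $E_{ii}=\sqrt2e_ie_i^{\mathrm T}$. Let $V$ have columns $g(z_l)^{1/2}Y^l$, and regard $v_{ij}=E_{ij}V/\sqrt n$ as a vector in $\mathbb R^{nq}$. For a fixed vector $v_0$,

$$\psi_Y(W)=\text{const}\cdot\exp\Bigl(-\tfrac12\bigl\|v_0+\sum t_{ij}v_{ij}\bigr\|^2\Bigr),\qquad\|v_{ij}\|^2=x_i+x_j .$$

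Replace the signs by normal variables one at a time. When $t_{ij}$ is reached, integrate out the variables that are already normal. What remains is a constant times $\exp(\beta t_{ij}-\alpha_{ij}t_{ij}^2/2)$, where

$$\alpha_{ij}=v_{ij}^{\mathrm T}\Bigl(I+\sum vv^{\mathrm T}\Bigr)^{-1}v_{ij}\le x_i+x_j$$

and the sum is over the variables integrated out. By (10), the total loss is at most $\exp(C\sum\alpha_{ij}^2)$, for any order.

Choose the order by giving the signs independent uniform times in $[0,1]$. Put $D=1+2\max x_i$. If $M\succeq I$, $\|v\|^2\le D-1$, and $\chi$ is a Bernoulli variable with mean $\tau$, the rank-one inversion formula gives

$$\mathbb E(M+\chi vv^{\mathrm T})^{-1}\preceq(M+(\tau/D)vv^{\mathrm T})^{-1}.$$

Condition on $t_{ij}$ having time $\tau$, and apply this to each other sign. Adding the term for $v_{ij}$ itself costs at most a factor 2. Hence the conditional mean of $\alpha_{ij}$ is at most $2Dh_{ij}/\tau$, where $h_{ij}=v_{ij}^{\mathrm T}(\sum_{\rm all}vv^{\mathrm T})^\dagger v_{ij}$.

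The number $h_{ij}$ is the squared distance of $E_{ij}/\sqrt2$ from the space of symmetric $M$ with $MV=0$. If $P$ projects onto the columns of $Y$, then

$$h_{ij}=\tfrac12\|E_{ij}-(I-P)E_{ij}(I-P)\|_F^2\le\|PE_{ij}\|_F^2=\ell_i+\ell_j.$$

Integrating over $\tau$ gives $\mathbb E\alpha_{ij}\le2D(\ell_i+\ell_j)\log n+D/n$. Since $\sum\ell_i\ge1$, some order has $\sum\alpha_{ij}^2\le C\omega(Y)\log n$. □

**Lemma 2.** *For $z$ as in* (iii) *and $q\le\sqrt n$,*

$$\mathbb E|\det(z-W^\circ)|^{-q}\le\exp\bigl(-nq\,p(z)+O(q^2\log n)\bigr).$$

**Proof.** With $z=\xi+i\eta$, the left side equals

$$(2\pi)^{-nq/2}\int\mathbb E\exp\bigl(-\tfrac12\|(\xi-W^\circ)V\|_F^2-\tfrac12\eta^2\|V\|_F^2\bigr)\,dV .$$

Let $\gamma_l$ be the eigenvalues of $\Gamma=V^{\mathrm T}V/n$. By invariance we may take the columns of $V$ to be $\sqrt{n\gamma_l}\,e_l$. Keeping only the entries $(l,l)$ and $(i,l)$ with $i>q$ bounds the integrand by

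$$\prod_l(1+\gamma_l)^{-(n-q)/2}\exp\Bigl(-\frac n2\Bigl(\frac{\xi^2\gamma_l}{1+2\gamma_l}+\eta^2\gamma_l\Bigr)\Bigr).$$

By the Wishart change of variables [15] and Stirling's formula, $dV$ becomes

$$e^{O(q^2\log n)}(2\pi e)^{nq/2}(\det\Gamma)^{(n-q-1)/2}d\Gamma .$$

Put $t_l=\gamma_l/(1+\gamma_l)$. It remains to bound $\int\prod_le^{nf(t_l)}t_l^{-(q+1)/2}d\Gamma$, where

$$2f(t)=1+\log t-\frac{\xi^2t}{1+t}-\frac{\eta^2t}{1-t}.$$

The function $2tf'(t)=1-\xi^2t/(1+t)^2-\eta^2t/(1-t)^2$ decreases on $(0,1)$. Since $z=\mathfrak s+1/\mathfrak s$, it vanishes at $t=|\mathfrak s|^2$. Therefore

$$\max f=\log|\mathfrak s|-\tfrac12\operatorname{Re}\mathfrak s^2=-p(z).$$

Use this bound for $n-q-1$ of the $n$ factors $e^{f(t_l)}$. The others satisfy $e^{(q+1)f(t_l)}t_l^{-(q+1)/2}\le e^{q}e^{-\eta^2\gamma_l}$. Finally, $\int e^{-\eta^2\operatorname{tr}\Gamma}d\Gamma\le e^{O(q^2\log n)}$. □

Given $W$, let $N$ have independent columns with laws $N(0,\Sigma_{z_l})$. The *cost* of an $n\times q$ matrix $M$ is

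$$\operatorname{cost}(M)=\tfrac12\sum_l(M^l)^{\mathrm T}\Sigma_{z_l}^{-1}M^l.$$

A *test* consists of points $z_1,\dots,z_q$, numbers $T,\omega_0$, and a Borel set $\mathscr B$ of $n\times q$ matrices. We require that $\mathbb P(OY\in\mathscr B)\le e^{-T}$ for each $Y$ of rank $q$, where $O$ is uniform in $SO(n)$.

**Theorem 1.** *Fix a deterministic family of at most $e^{T_0}$ tests. W.h.p. the following holds for every test in the family and every $M$. If, given $W$, the probability that $M+N\in\mathscr B$ and $\omega(M+N)\le\omega_0$ is at least $\frac12$, then*

$$T\le\operatorname{cost}(M)+T_0+O\bigl(\sqrt{\operatorname{cost}(M)}+\omega_0\log n+q^2n^{1/10}\bigr).$$

**Proof.** Let $\mathscr B'=\mathscr B\cap\{\omega\le\omega_0\}$. The conditional density of $N$ is a deterministic constant times $\psi_Y(W)\prod_l|\det(z_l-W)|$. By (i) and integration by parts, w.h.p. each determinant has modulus at most $\exp(np(z_l)+n^{1/10})$. Call this event $\Omega$.

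By Lemma 1,

$$\mathbb P(\Omega,\ N\in\mathscr B')\le n^{C\omega_0}e^{qn^{1/10}}\int_{\mathscr B}\pi(Y)\,dY,$$

where $\pi$ is the multiple of $\mathbb E\psi_Y(W^\circ)$ whose total integral is

$$\mathbb E\prod_le^{np(z_l)}|\det(z_l-W^\circ)|^{-1}.$$

This is at most $e^{O(q^2\log n)}$, by Hölder's inequality and Lemma 2. Since $\pi(OY)=\pi(Y)$, the set $\mathscr B$ carries at most a fraction $e^{-T}$ of it. Markov's inequality now shows that w.h.p., for all tests,

$$\log\mathbb P(N\in\mathscr B'\mid W)\le-T+T_0+O(\omega_0\log n+q^2n^{1/10}).$$

Suppose that $\mathbb P(M+N\in\mathscr B'\mid W)\ge\frac12$. By the Neyman–Pearson lemma, $\mathbb P(N\in\mathscr B'\mid W)$ is at least the probability that a standard normal variable exceeds $\sqrt{2\operatorname{cost}(M)}$. Comparing the two bounds proves the theorem. □

The matrix $M$ may depend on $W$ in any way. Below, *typically* means with probability $1-o(1)$ over the Gaussian noise, given $W$ and $M$.

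## 4. The diagonal of a matrix of low energy

The *scales* are the numbers $\kappa=2^{-j}n^{-a}$, $j\ge0$, that are at least $\mu n^a$. Let $\kappa_0$ be the smallest. To a scale we attach the point $z=2+i\kappa$, for which $g(z)\asymp n\kappa^{-1/2}$, and we write $\Sigma_\kappa$ for $\Sigma_z$. By (iii),

$$\|\Sigma_\kappa\|=O(\mu n^{-3a/2}),\qquad|n(\Sigma_\kappa)_{ii}-1|\prec\sqrt\mu\,n^{-3a/4}. \tag{11}$$

**Lemma 3.** *For all scales $\kappa$, unit vectors $v\in\mathscr L_\kappa$ and sets $\mathcal I$ of vertices,*

$$\max_iv_i^2\prec\kappa^{3/2},\qquad\sum_{i\in\mathcal I}v_i^2\prec\kappa+|\mathcal I|/n.$$

**Proof.** The first bound follows from (i) and (ii). For the second, take $q=1$ and $M=v$. Let $\mathscr B$ consist of the vectors $Y$ with $\sum_{\mathcal I}Y_i^2\ge n^\varepsilon(\kappa+|\mathcal I|/n)\|Y\|^2$ for some $\mathcal I$. A union bound on the sphere allows $T=cn^{1+\varepsilon}\kappa$.

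The cost of $v$ is $O(n\kappa^{3/2})$. Typically $\|N\|\le2$ and $N_i^2\prec1/n$, so $x_i\prec\kappa$ and $\omega(v+N)\prec n\kappa$. By Theorem 1, some such $N$ has $v+N\notin\mathscr B$. This gives the bound. □

Fix a constant $b$. Let $M$ have $r\le b/\mu$ columns, all in $\mathscr L$. Write $M=\sum_\kappa M_\kappa$, where $M_\kappa$ belongs to the eigenvalues in $(\kappa/2,\kappa]$, or in $[0,\kappa_0]$ for the smallest scale. Let the matrices $N_\kappa$ be independent, each with $r$ independent $N(0,\Sigma_\kappa)$ columns.

The *expansion* of $M$ is the matrix formed by placing the blocks $M_\kappa+N_\kappa$ side by side. We may append one more block $M'+N'$ with $r$ columns, attached to a point $z=\xi+in^{-3a}$ with $|\xi|\le3$. For such a point, $g(z)/n$ and $n\|\Sigma_z\|$ are at most $n^{O(a)}$, and $\operatorname{tr}\Sigma_z=1+o(1)$.

**Lemma 4.** *Suppose that $\|M\|^2$ and $e(M)$ are at most $\Lambda$, where $1\le\Lambda\le n^{3a}$. Then the total cost of the $M_\kappa$ is $\prec\Lambda n^{1-a/2}$. Typically, the expansion has smallest singular value at least $\frac12$ and satisfies $\omega\prec\Lambda^3n^{1-a/2}$.*

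*If a block with $\|M'\|\le1$ and $\|M'\|\,\|M'\|_F\le1$ is appended, then typically $\omega\le n^{1+O(a)}$.*

**Proof.** Put $k_\kappa=\|M_\kappa\|_F^2\le b\Lambda/\mu$. For $\kappa>\kappa_0$ we also have $k_\kappa\kappa\le2\Lambda$. Hence $k_\kappa\kappa^{3/2}=O(\Lambda n^{-a/2})$ at every scale. The cost of $M_\kappa$ is $O(nk_\kappa\kappa^{3/2})$, which proves the first claim.

Apply the expansion, with or without the extra block, to a fixed unit vector. The result is Gaussian, and its covariance has trace $1+o(1)$ and norm $O(\mu n^{-3a/2})$. Its squared length is below $\frac12$ with probability at most $\exp(-cn^{3a/2}/\mu)$. There are $O(\mu^{-1}\log n)$ columns, so a net of mesh $1/n$ proves the claim on the singular value. In particular, $\ell_i$ is at most four times the squared length of row $i$.

The squared row lengths of $N_\kappa$ are typically $\prec1/(n\mu)$. By Lemma 3, those of $M_\kappa$ are $\prec\Lambda\kappa^{3/2}$, and their sum over $\mathcal I$ is at most $n^\varepsilon k_\kappa(\kappa+|\mathcal I|/n)$. Thus the ones exceeding $2n^\varepsilon k_\kappa/n$ have sum at most $2n^\varepsilon k_\kappa\kappa$.

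Call these exceptional values $h_i^\kappa$, set $h_i^\kappa=0$ for the other rows, and put $h_i=\sum_\kappa\kappa^{-1/2}h_i^\kappa$. Since $\varepsilon$ is arbitrary,

$$\sum_ih_i^2\prec\Lambda^2n^{-a/2},\qquad x_i\prec\frac{\Lambda}{n\mu\sqrt{\kappa_0}}+h_i,\qquad\ell_i\prec\frac{\Lambda}{n\mu}+h_i .$$

Also $\sum h_i\prec\Lambda/(\mu\sqrt{\kappa_0})$, $\sum\ell_i\prec1/\mu$, and $\mu^{-2}\kappa_0^{-1/2}=O(n^{1-a/2})$. Therefore

$$n\sum x_i\ell_i+\sum x_i\sum\ell_j\prec\Lambda^2n^{1-a/2},\qquad\max x_i\prec\Lambda .$$

This bounds $\omega$. For the extra block, add to $h_i$ the squared length of row $i$ of $M'$. The squares of these additions sum to at most $\|M'\|^2\|M'\|_F^2\le1$. The same computation then loses only factors $n^{O(a)}$. □

**Theorem 2.** *Fix $b$ and put $\epsilon_n=n^{-a/50}$. W.h.p. the following holds for all $V$ with at most $b/\mu$ columns, all in $\mathscr L$, such that $\|V\|\le1$ and $e(V)\le b$. For every symmetric $Q$, with $R=VQV^{\mathrm T}$, there is a vector $\zeta$ with*

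$$\langle\zeta\rangle=0,\qquad|\zeta|_2=\sqrt2\,\|R\|_F+O(\epsilon_n\|Q\|_F),\qquad|\zeta|_\infty\prec\|Q\|_F,$$

*such that, for all vectors $v$,*

$$\bigl|\langle v\,d(R)\rangle-\langle v\zeta\rangle\bigr|\le\epsilon_n\bigl(|v|_2\|Q\|_F+|v|_\infty\|Q\|\bigr). \tag{12}$$

**Proof.** Let $r$ be the number of columns. After scaling and rounding we may assume that $\|Q\|_F\asymp1$ and that its entries are multiples of $n^{-10}$. There are $\exp O(\mu^{-2}\log n)$ such matrices. We define a test for each.

Let $Q'$ be symmetric, and let $\Gamma$ be an $n\times r$ matrix with rows $\Gamma_i$. Call $\Gamma$ *good for $Q'$* if $\zeta'=d(\Gamma Q'\Gamma^{\mathrm T})$ satisfies

$$\bigl||\zeta'|_2-\sqrt2\|Q'\|_F\bigr|\le n^{-1/4}\|Q'\|_F,\qquad|\zeta'|_\infty+\sqrt n\max_i\|Q'\Gamma_i\|\le\|Q'\|_F\log^2n .$$

A matrix with independent $N(0,1/n)$ entries is good w.h.p., because the $n\Gamma_i^{\mathrm T}Q'\Gamma_i$ are independent Gaussian quadratic forms with variance $2\|Q'\|_F^2$. Its polar factor is a uniform orthonormal frame, and lies w.h.p. within Frobenius distance $O(n^{-1/10})$ of it.

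Put $\delta=n^{-a/10}$. By concentration of measure on $SO(n)$ [12], a uniform frame is farther than $\delta$ from all good matrices with probability at most $\exp(-cn\delta^2)$.

Given a matrix with one block for each scale, let $Y$ be the sum of its blocks. Write $Y=ZD$ with $D=(Y^{\mathrm T}Y)^{1/2}$. Put the matrix in $\mathscr B$ if $Z$ is farther than $\delta$ from every matrix good for $Q'=DQD$. Rotations do not change $D$, so this is a test with $T=cn^{1-a/5}$.

Apply it to the expansion of $\lambda V$, where $\lambda=n^{a/40}$. Then $Y=\lambda V+N$ with $N=\sum N_\kappa$. By Lemma 4, the right side in Theorem 1 is $\prec n^{1-7a/20}$, which is smaller than $T$. So with probability at least $\frac13$ we have $Z=\Gamma+\Delta$, with $\Gamma$ good and $\|\Delta\|_F\le\delta$. Put $\zeta=\lambda^{-2}\zeta'$.

Typically $\|N\|\prec1$. Then $\|Q'\|=O(\lambda^2\|Q\|)$, and

$$\bigl|\lambda^{-2}\|Q'\|_F-\|R\|_F\bigr|\le\|\lambda^{-2}YQY^{\mathrm T}-R\|_F\prec\lambda^{-1}\|Q\|_F.$$

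This gives the claims on the norms of $\zeta$.

For (12) we may assume $\langle v\rangle=0$, so constant vectors can be ignored. Since $YQY^{\mathrm T}=ZQ'Z^{\mathrm T}$, the difference $d(R)-\zeta$ consists of four terms.

- The vector $2n\lambda^{-2}\Delta_i^{\mathrm T}Q'\Gamma_i$ has $|\cdot|_2$-norm $\prec\delta\|Q\|_F$.
- The vector $n\lambda^{-2}\Delta_i^{\mathrm T}Q'\Delta_i$ has mean absolute value $O(\delta^2\|Q\|)$.
- The vector $-2n\lambda^{-1}N_i^{\mathrm T}QV_i$ typically has $|\cdot|_2$-norm $\prec\lambda^{-1}\|Q\|_F$, since the entries of $N_i$ are independent with variance $\prec1/n$.
- The vector $-n\lambda^{-2}N_i^{\mathrm T}QN_i$ typically differs from a constant by $\prec\lambda^{-2}\|Q\|_F$. Here we use (11) and $|\operatorname{tr}Q|\le\sqrt r\|Q\|_F$.

Any noise having all these properties gives (12). □

## 5. The rest of the spectrum

We next show that multiplying a frame of low energy by a diagonal matrix spreads it over the spectrum according to $\sigma$. The constant in the theorem comes from $\int(2-x)^{-1}d\sigma(x)=1$.

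**Theorem 3.** *Fix $b$. W.h.p. the following holds. Let $V$ have $r\le b/\mu$ columns, all in $\mathscr L$, with $\|V\|\le1$ and $e(V)\le n^{2a}$. Let $F=vV\Theta$, where $v$ is a vector, $\Theta$ is $r\times r$, and*

$$\|\Theta\|_F\le b,\qquad|v|_2^2\le b\mu,\qquad\|F\|_F^2\le b\mu,\qquad|v|_\infty\|\Theta\|\le n^{-1/25}\sqrt\mu .$$

*Then $(F_2,H^{-1}F_2)\le\|F\|_F^2+o(\mu)$. If $\|F_1\|_F^2=o(\mu)$, then $(F_2,H^{-1}F_2)=\|F\|_F^2+o(\mu)$.*

**Proof.** We first show that, for all $z=\xi+in^{-3a}$ with $|\xi|\le3$,

$$\beta:=n(F_2,\Sigma_zF_2)\le\|F\|_F^2+o(\mu). \tag{13}$$

Suppose instead that $\beta>\|F\|_F^2+2\delta\mu$ for a fixed $\delta>0$. Put $f=\|F\|_F^2+\delta\mu$, so that $\beta/f\ge1+\delta/(b+\delta)$.

Take the expansion of $\lambda V$, with $\lambda=n^{a/40}$ and block sum $Y=\lambda V+N$. Append the block $Y'=M'+N'$ at $z$, where

$$M'=tn\Sigma_zF_2,\qquad t^2=n^{1/30}/\mu .$$

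We have $\|M'\|^2\le n^{1/30-2/25+O(a)}$ and $\|M'\|_F^2\le n^{1/30+O(a)}$, so Lemma 4 applies. The cost of $M'$ is $\frac12nt^2\beta\ge\delta n^{31/30}$.

Let $F'=vY\Theta/\lambda$, and let $Y'_\perp$ be the part of $Y'$ orthogonal to the columns of $Y$. For each fixed $\varepsilon>0$, typically

$$\|Y'\|\le1+\varepsilon,\qquad\|F'\|_F^2\le f,\qquad(Y'_\perp,F')\ge(1-\varepsilon)t\beta. \tag{14}$$

The first inequality follows from $\operatorname{tr}\Sigma_z=1+o(1)$ and $r\|\Sigma_z\|=o(1)$. The second follows from $\|vN\Theta\|_F^2\prec\mu$.

For the third, note that $(M',F)=t\beta$. The variables $(M',vN\Theta)$ and, given $N$, $(N',F')$ are centered Gaussian with standard deviations $o(t\mu)$. Moreover $V^{\mathrm T}M'=0$, and each $\Sigma_\kappa$ has norm at most $n^{-1+O(a)}$ on $\mathscr L^\perp$. Computing second moments gives

$$\|Y'-Y'_\perp\|_F\le2\|Y^{\mathrm T}Y'\|_F\le n^{O(a)}\bigl(r/\sqrt n+\sqrt{r/n}\,\|M'\|_F\bigr)=o(1).$$

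This proves (14).

Let $\mathscr B$ be the set defined by (14). Under a uniform rotation, and given $Y$, the polar factor $Z$ of $Y'_\perp$ is a uniform frame in a space of dimension $n-r$. For a standard Gaussian matrix $\Gamma$ in that space with polar factor $Z$, we have $\mathbb E(\Gamma\mid Z)=(1-o(1))\sqrt n\,Z$. Jensen's inequality therefore gives, for every fixed $P$,

$$\mathbb E\exp(Z,P)\le\exp\bigl((1+o(1))\|P\|_F^2/(2n)\bigr).$$

Thus $\mathscr B$ defines a test with $T=(1-O(\varepsilon))nt^2\beta^2/(2f)$.

Rounding $v,\Theta,\xi,f,\beta$ to multiples of $n^{-10}$ leaves $e^{O(n\log n)}$ tests. Theorem 1 gives $T\le(1+o(1))\frac12nt^2\beta$, because the remaining cost, $T_0$ and $\omega_0$ are at most $n^{1+O(a)}$. This is a contradiction for small $\varepsilon$, and (13) follows.

Define $\nu$ by $\int h\,d\nu=(F_2,h(W)F_2)$. By (13), the Poisson integral of $\nu$ at height $n^{-3a}$ is at most $\|F\|_F^2+o(\mu)$ times that of $\sigma$. Integrate this against a function $h\ge0$ on $[-3,3]$ whose maximum and Lipschitz constant are at most $n^{2a}$. Poisson smoothing changes $h$ by $o(1)$ on $[-\frac52,\frac52]$, so

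$$\int h\,d\nu\le\bigl(\|F\|_F^2+o(\mu)\bigr)\int h\,d\sigma+o(\mu).$$

Put $h_s(x)=1/\max(2-x,1/s)$. The choice $h=h_{n^a}$ gives the upper bound. If $\|F_1\|_F^2=o(\mu)$, the choice $h=s-h_s$, with $s$ fixed, gives $\int h_s\,d\nu\ge\|F\|_F^2\int h_s\,d\sigma-o(\mu)$. Letting $s$ grow proves the lower bound. □

## 6. First estimates on the optimum

All statements in this section and the next hold w.h.p. Let $Y_0$ consist of the $\lfloor1/\mu\rfloor$ lowest unit eigenvectors of $H$, scaled so that $\|Y_0\|_F=1$. Put $d_0=d(Y_0Y_0^{\mathrm T})$. Theorem 2 gives

$$|\langle vd_0\rangle|\le C(\sqrt\mu\,|v|_2+\mu|v|_\infty)\quad\text{for all }v. \tag{15}$$

**Lemma 5.** *We have $0\le\theta=O(\mu)$.*

**Proof.** The lower bound is (7) for a certificate matrix.

Apply (15) with $v$ equal to $d_0$ truncated to $[-1,1]$. This gives $\langle\min(d_0^2,|d_0|)\rangle=O(\mu)$. Rescale the rows of $Y_0$ to length $n^{-1/2}$, using a new coordinate for each zero row. The squared Frobenius norm of the change is $\langle(\sqrt{1+d_0}-1)^2\rangle=O(\mu)$. The resulting matrix $Y$ gives $X=nYY^{\mathrm T}\in\mathscr E$ with $(H,X)=O(n\mu)$.

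Conjugating $W$ by a diagonal sign matrix preserves its law, and conjugates $X$ in the same way. Hence $\mathbb E(J,X)=n$, and $(J,X)\le n\log n$ w.h.p. Now use (7) and $(S,X)\ge0$. □

**Lemma 6.** *Every $X\in\mathscr E$ with $(H,X)=O(n\mu)$ satisfies $\|X\|\le n^{4/5+a}$.*

**Proof.** Let $Y$ have $r=\lfloor1/\mu\rfloor$ independent Gaussian columns with covariance $X/(nr)$. With positive probability,

$$\|Y\|^2\ge\|X\|/(2n),\qquad\|Y\|_F=O(1),\qquad e(Y)=O(\mu),\qquad|d(YY^{\mathrm T})|_2=O(\sqrt\mu).$$

Apply Theorem 2 with $Q=Y^{\mathrm T}Y+\mu I$ and $V=Y_1Q^{-1/2}$, so that $R=Y_1Y_1^{\mathrm T}$. Put $s=\|Q\|_F=\|R\|_F+O(\sqrt\mu)$. If $s\ge\sqrt{\mu n^a}$, then

$$s^2\le\langle\zeta\,d(R)\rangle\le|\zeta|_2\,|d(YY^{\mathrm T})|_2+C|\zeta|_\infty\|Y_2\|_F\prec s\sqrt{\mu n^a}.$$

In either case $\|X\|/(2n)\le s\prec\sqrt{\mu n^a}$. □

**Lemma 7.** *We have $|w|_\infty\le n^{-1/20+2a}$ and $|w|_2^2=O(\mu)$. Moreover,*

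$$(Y,(H+w-\theta I)Y)\ge-o(\mu)\quad\text{whenever }\|Y\|^2=O(\mu). \tag{16}$$

**Proof.** Let $D_i$ be the identity matrix with its $i$th diagonal entry replaced by $1+\tau$, where $\tau=n^{-1/20}$. Put

$$\Phi_i=\max\{(K,D_iXD_i):X\in\mathscr E,\ \|X\|\le n^{4/5+a}\}.$$

Fix $i\ne j$ and condition on the edges meeting neither vertex. Then $\Phi_i$ and $\Phi_j$ have the same law. They are convex functions of the remaining edge indicators. Their Lipschitz constants are $O(n^{-1/10+a/2})$, because $(X^2)_{ll}\le\|X\|$.

Talagrand's inequality [12] says that a convex $1$-Lipschitz function of independent variables in $[0,1]$ deviates from its median by $t$ with probability at most $4e^{-t^2/4}$. Hence $|\Phi_i-\Phi_j|\le n^{-1/10+a}$ for all $i,j$.

A certificate matrix $X$ has $(H,X)\le n\theta$ by (7), so it is admissible in $\Phi_i$ by Lemmas 5 and 6. It satisfies $(KX)_{ii}=y_i$. Using also $K\preceq\operatorname{diag}(y)$, we get

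$$\Phi_i\ge n\langle y\rangle+2\tau y_i,\qquad\Phi_j\le n\langle y\rangle+(2\tau+\tau^2)y_j .$$

Take $y_i$ largest and $y_j$ smallest. Since $y_j\le\langle y\rangle\le3$, this proves the bound on $|w|_\infty$.

By (6), $H+w-\theta I$ has at most one negative eigenvalue. That eigenvalue is at least $-|w|_\infty-\theta=-o(1)$, which proves (16).

Finally apply (16) to $Y=(I-w/10)Y_0$, and put $f=\|wY_0\|_F^2$. Then $e(Y)\le O(\mu)+f/10$ and $(Y,wY)=\langle wd_0\rangle-f/5+o(f)$. By (15), $f=O(\mu+\sqrt\mu|w|_2)$. Applying (15) to $w^2$ gives $f=|w|_2^2+o(\mu+\sqrt\mu|w|_2)$. Thus $|w|_2^2=O(\mu)$. □

**Lemma 8.** *Let $Z$ be an orthonormal basis of the vectors in $\ker S$ with coordinate sum zero, and let $k$ be its number of columns. Then $k=O(1/\mu)$, $e(Z)=O(1)$, and*

$$e(Z_1)+(Z_1,wZ_1)\le k(\theta+|w|_2^2)+o(1). \tag{17}$$

**Proof.** Fix $b$, and for the moment let $Z$ consist of only $k\le b/\mu$ of the basis vectors. By (6),

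$$e(Z)=k\theta-(Z_1,wZ_1)-2(wZ_1,Z_2)-(Z_2,wZ_2). \tag{18}$$

Put $E=1+e(Z)$. The last term has absolute value at most $|w|_\infty n^aE=o(E)$. Apply Theorem 2 with $V=Z_1/\sqrt E$ and $Q=EI$, taking $v=w$ and $v=w^2$. This gives

$$|(Z_1,wZ_1)|\le\sqrt{2k}\,|w|_2+o(E),\qquad\|wZ_1\|_F^2\le k|w|_2^2+O(|w|_\infty E).$$

Since $\|Z_2\|_F^2\le n^aE$, equation (18) first gives $E=O(n^a)$.

We may now apply Theorem 3 with $V=Z_1$, $v=w$ and $\Theta=\sqrt\mu I$. By the Cauchy–Schwarz inequality,

$$|(wZ_1,Z_2)|^2\le e(Z_2)\bigl(k|w|_2^2+o(1)\bigr). \tag{19}$$

Substituting in (18) yields $e(Z)\le C(1+k\mu)$, with $C$ independent of $b$. On the other hand, $e(Z)$ is at least the sum of the $k$ lowest eigenvalues of $H$. By (8), this is at least $c(k\mu)^{5/3}$ when $k\mu\ge1$. So $k=\lfloor b/\mu\rfloor$ is impossible for a large constant $b$.

The estimates therefore apply to the whole basis, and $e(Z)=O(1)$. Finally, (19) gives $2|(wZ_1,Z_2)|\le e(Z_2)+k|w|_2^2+o(1)$. Together with (18), this proves (17). □

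## 7. The bound, the certificates and the multiplicity

Write $\hat R=U\Theta^2U^{\mathrm T}$, where $U$ consists of the unit eigenvectors of $H$ with eigenvalue below $\mu$, and $\Theta$ is diagonal. Let $\hat\zeta$ be the vector given by Theorem 2 for $\hat R$. By (9), $|\hat\zeta|_2^2=(\frac87+o(1))\mu$.

**Theorem 4.** *For the random graph with edge probability $\frac12$, w.h.p.* (2) *and* (3) *hold, and* (4) *holds for every certificate matrix.*

**Proof.** We bound $\theta$ from below using a certificate, and from above using $S\succeq0$.

(a) Let $X$ be a certificate matrix. Write $X/n=YY^{\mathrm T}$ with $Y=ZQ^{1/2}$, where $Z$ is an orthonormal basis of $\ker S$. This space exceeds that of Lemma 8 by at most one dimension. So $Z$ has $O(1/\mu)$ columns and $e(Z)=O(1)$.

Put $s=\|Q\|_F$. Then $s\ge c\sqrt\mu$ because $\operatorname{tr}Q=1$, and $s^2\le\|Q\|\le n^{-1/5+a}$ by Lemma 6. By (7), $e(Y)\le\theta=O(\mu)$. Thus $R=Y_1Y_1^{\mathrm T}$ satisfies

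$$\operatorname{tr}R=1-o(1),\qquad\|X/n-R\|_F\le2\|Y\|\,\|Y_2\|_F=o(\sqrt\mu).$$

Theorem 2, with $V=Z_1$, gives $\zeta$ with

$$\operatorname{tr}(\zeta R)=(2+o(1))s^2,\qquad\|\zeta Y_1\|_F^2=\operatorname{tr}(\zeta^2R)=(2+o(1))s^2.$$

The diagonal of $X$ is constant, so

$$0=\operatorname{tr}(\zeta X)/n=\operatorname{tr}(\zeta R)+2(\zeta Y_1,Y_2)+(Y_2,\zeta Y_2).$$

The last term is $\prec s\mu n^a$ in absolute value, hence $o(s^2)$. Theorem 3, with $v=\sqrt\mu\,\zeta/s$ and the matrix $Q^{1/2}$, gives $|(\zeta Y_1,Y_2)|^2\le(2+o(1))s^2e(Y_2)$. Therefore

$$e(Y_2)\ge(\tfrac12-o(1))s^2 .$$

In particular $s^2=O(\mu)$, and $\theta\ge(H,R)+\frac12\|R\|_F^2-o(\mu)$. Since $H\succeq\mu I-\hat R$, completing the square and using (9) gives

$$\theta\ge\tfrac57\mu+\tfrac12\|R-\hat R\|_F^2-o(\mu). \tag{20}$$

(b) Put $F=wU\Theta$. By Theorem 2 and Lemma 7, $\|F\|_F^2=|w|_2^2+o(\mu)$.

We check that $\|F_1\|_F^2=o(\mu)$. Let $t^2=\mu n^{-a}$ and $V=\frac12[\,U,\ F_1/t\,]$. Then $\|V\|\le1$ and $e(V)=O(1)$. We can write

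$$U\Theta F_1^{\mathrm T}+F_1\Theta U^{\mathrm T}=VQV^{\mathrm T},\qquad\|Q\|_F=O(t),\quad\|Q\|=O(t\sqrt\mu).$$

Pairing with $w$ and using Theorem 2 gives $2\|F_1\|_F^2=O(t\sqrt\mu)=o(\mu)$. Theorem 3 now shows that $(F_2,H^{-1}F_2)=|w|_2^2+o(\mu)$.

Apply (16) to $Y=U\Theta-H^{-1}F_2$. We have $\|Y\|^2=O(\mu)$ and $\|Y\|_F^2=1+o(1)$. The term $(H^{-1}F_2,wH^{-1}F_2)$ is $O(|w|_\infty n^{2a}\mu)=o(\mu)$. Hence

$$\theta\le(H,\hat R)+\langle w\hat\zeta\rangle-|w|_2^2+o(\mu)=\tfrac57\mu-|w-\tfrac12\hat\zeta|_2^2+o(\mu). \tag{21}$$

Together, (20) and (21) give

$$\theta=(\tfrac57+o(1))\mu,\qquad|w-\tfrac12\hat\zeta|_2^2=o(\mu),\qquad\|X/n-\hat R\|_F^2=o(\mu). \tag{22}$$

In particular $|w|_2^2=(\frac27+o(1))\mu$. Equations (2) and (3) follow from (5).

For (4), use the inequality $\|M_+-M'_+\|_F^2\le(M-M',M_+-M'_+)$, which holds because $M\mapsto M_+$ is the projection onto a convex set. Take $M=\mu I-H$ and $M'=B/\sqrt n-(2-\mu)I$. They differ by $o(\mu)$ in operator norm, and their positive parts have bounded trace by (8). So their positive parts differ by $o(\sqrt\mu)$ in Frobenius norm. Now (4) follows from (9) and (22). □

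**Theorem 5.** *For the random graph with edge probability $\frac12$, w.h.p. the largest eigenvalue of the optimally corrected Laplacian has multiplicity* (1)*, and every certificate matrix has rank* (1)*.*

**Proof.** Fix $0<\delta<\frac12$. By (8), $\hat R$ has $(\frac52(1-\delta)^{3/2}+o(1))/\mu$ eigenvalues larger than $\delta\mu$. A matrix of rank at most $\frac52(1-2\delta)^{3/2}/\mu$ is therefore at squared Frobenius distance at least $c_\delta\mu$ from $\hat R$. By (22), every certificate matrix has rank at least $(\frac52-o(1))/\mu$.

Since $\operatorname{rank}X\le\dim\ker S$, it remains to bound the number $k$ in Lemma 8. Let $Z$ be the basis in that lemma, and put $R=\mu Z_1Z_1^{\mathrm T}$.

Apply Theorem 2, with $V=\frac12[\,U,\ Z_1\,]$, to $R$ and to $R+\hat R$. Call the resulting vectors $\zeta$ and $\zeta^+$. Using $v=\zeta^+-\zeta-\hat\zeta$ in the three instances of (12) shows that $|v|_2^2=o(\mu)$. Polarization gives

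$$\langle\hat\zeta\zeta\rangle=2(\hat R,R)+o(\mu).$$

By (12) and (22), it follows that $(Z_1,wZ_1)=(Z_1,\hat RZ_1)+o(1)$.

We also have $\theta+|w|_2^2=\mu+o(\mu)$ and $\|Z_2\|_F^2=O(n^a)$. Since $H+\hat R-\mu I=(H-\mu I)_+$, inequality (17) becomes

$$(Z_1,(H-\mu I)_+Z_1)=o(1).$$

Thus the part of $Z$ belonging to eigenvalues of $H$ above $(1+\delta)\mu$ has squared Frobenius norm $o(1/\mu)$. The squared norm of the remaining part is at most the number of the other eigenvalues. By (8),

$$k=\|Z\|_F^2\le(\tfrac52(1+\delta)^{3/2}+o(1))/\mu .$$

As $\delta$ is arbitrary and $\dim\ker S\le k+1$, the theorem follows. □

**Corollary 1.** *For almost all graphs, the smallest optimality certificate consists of $(5/(2c_0)+o(1))n^{2/5}$ vectors. This is also the least dimension in which unit vectors $v_1,\dots,v_n$ can satisfy $\frac14\sum_{ij\in E(G)}\|v_i-v_j\|^2=\varphi(G)$.*

**Proof.** Both numbers equal the least rank of a certificate matrix. □

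## 8. Final remarks

The restriction to edge probability $\frac12$ comes mainly from inequality (10), which fails for a biased coin. We expect (1) to hold for every fixed edge probability in $(0,1)$, with the same constant, but we have not proved this.

Theorem 5 shows that the multiplicity and the rank of a certificate matrix differ by $o(n^{2/5})$. It does not show that they are equal, or that the certificate matrix is unique.

Corollary 1 gives the number of columns that a low-rank factorization needs in order to contain an optimal solution for a typical graph. It does not say whether local search finds one at that size.
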